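# Sparse Infinite-Horizon Lyapunov Values Under $p$-Norm Dissipativity Require Exponentially Many Quantum Queries Unless $p\in\{1,2,\infty\}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Serry and Liu showed that the output energy of a sparse linear system of dimension $n=2^\ell$ can be estimated in quantum time $\mathrm{poly}(\ell)$ when the system is dissipative in the Euclidean norm with margin $1/\mathrm{poly}(\ell)$. We determine which other $p$-norms can replace the Euclidean norm when the matrix is accessed through row- and column-lookup oracles. Let $\tau=|1/p-1/2|$. For every fixed $1<p<\infty$ and a suitable margin $1/\mathrm{poly}(\ell)$, we prove that $\Omega(n^{\tau/11})$ quantum queries are necessary. This holds for 3-sparse systems with coordinate input and output vectors whose energy is either zero or at least one. Since $n^{2\tau}\mathrm{poly}(\ell)$ queries suffice, the exponent is correct up to an absolute constant factor. For fixed $p$, polynomially many queries therefore suffice exactly when $p\in\{1,2,\infty\}$. Under the weaker decay-envelope promise used for LQR values, they suffice only when $p=2$. The lower bounds are unconditional in the oracle model.

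## I. Introduction

Stability certificates for large linear systems are often expressed through a norm that decreases along trajectories. The Euclidean norm is natural for systems that store energy, and contraction analysis routinely uses other $p$-norms as well [2], [3]. In this work, we study how the choice of norm affects the cost of evaluating performance.

Consider the system
$$\dot x(t)=Ax(t),\qquad y(t)=c^\intercal x(t),\qquad x(0)=b,$$
where $A\in\mathbb R^{n\times n}$ is sparse and Hurwitz, $n=2^\ell$, and $b,c$ are coordinate vectors. Its output energy is
$$J(A):=\int_0^\infty|c^\intercal e^{At}b|^2\,dt=b^\intercal Pb,\qquad A^\intercal P+PA+cc^\intercal=0. \tag{1}$$
The system is dissipative in the $p$-norm, with margin $\gamma>0$, if $\|e^{At}\|_p\le e^{-\gamma t}$ for all $t\ge0$. For every $p$, this gives the same output bound $|y(t)|\le e^{-\gamma t}$.

Serry and Liu [1] proved that estimating (1) for succinctly described matrices is $\mathsf{BQP}$-complete when $p=2$ and $\gamma\ge1/\mathrm{poly}(\ell)$. Their membership result extends to LQR values under Euclidean bounds on transient growth and decay. For $p=1$ and $p=\infty$, classical random walks estimate (1) efficiently [4]. It is therefore natural to expect an efficient quantum algorithm for the intermediate norms.

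We prove that there is none in the oracle model. Write $\tau=|1/p-1/2|$. For fixed $p\in(1,\infty)\setminus\{2\}$ and a sufficiently small margin $1/\mathrm{poly}(\ell)$, the quantum query complexity is $n^{\Theta(\tau)}$. Up to the constant in the exponent, an algorithm can do no better than convert the certificate into a Euclidean bound by norm equivalence. Our lower bound is uniform near $p=2$. It shows that the efficient range around this point is exactly $|p-2|=O(\ell^{-1}\log\ell)$. If polynomial transient growth is allowed, as in the LQR promise of [1], the cases $p=1$ and $p=\infty$ become hard as well.

The direct encoding of unstructured search does not give these bounds. A contraction that spreads its state evenly over many locations and collects it again is barely affected by any one location. Our system must instead guide its state to a secret location, while its entries conceal where that location is. We store the guidance in the sizes of hidden sets of coordinates. When $p\ne2$, these sizes act as a diagonal change of variables on a reduced system. We then show that quantum queries cannot read them.

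Existing quantum algorithms for differential and Riccati equations have costs governed by Euclidean propagator or resolvent bounds [5], [6]. The lower bounds in [6]–[8] are also expressed through Euclidean parameters. Those in [9] concern testing stability, which here is promised. Aaronson [10] showed that $p$-norm variants of quantum mechanics with $p\neq2$ have trivial norm-preserving linear dynamics, and that renormalizing the state gives them the power of $\mathsf{PP}$. Our dynamics are contractive and are never renormalized. Stahlke [11] gave classical estimators for matrix products in every $p$-norm, with costs controlled by entrywise absolute values and suitable sampling distributions. We know of no earlier superpolynomial quantum lower bound under a $p$-norm dissipativity promise with inverse-polynomial margin.

The closest technical precedent is the expansion-testing lower bound of Ambainis, Childs, and Liu [12]; see also [13]. They apply the polynomial method [14], [15] to random matchings inside hidden components, varying the number of components. We vary the skewness of overlapping hidden sets, generated by a broadcast process on a tree [16]. We also use Shearer's measure [17], fast averaging of semigroups [18], and the hybrid argument for search [19].

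## II. Preliminaries and Notation

### A. Vectors and Matrices

For $p\in[1,\infty]$, let $p'$ be the conjugate exponent and $\tau:=|1/p-1/2|$. We write $\|\cdot\|_p$ for vector and induced matrix norms. For $M\in\mathbb R^{n\times n}$,
$$n^{-\tau}\|M\|_p\le\|M\|_2\le n^\tau\|M\|_p. \tag{2}$$
A matrix is $s$-sparse if every row and column has at most $s$ nonzero entries. Its $p$-norm is then at most $s$ times its largest absolute entry.

The logarithmic norm is $\mu_p(M):=\lim_{t\downarrow0}(\|I+tM\|_p-1)/t$. Dissipativity with margin $\gamma$ is equivalent to $\mu_p(M)\le-\gamma$. For $1<p<\infty$,
$$\mu_p(M)=\max\{\langle f^*,Mf\rangle:\ \|f\|_p=\|f^*\|_{p'}=\langle f^*,f\rangle=1\}; \tag{3}$$
see [2]. If $\max\{p,p'\}\le q<\infty$ and $\|f_1\|_p,\|f_2\|_p\le1$, Clarkson's inequalities [20] give
$$\|(f_1+f_2)/2\|_p^q+\|(f_1-f_2)/2\|_p^q\le1. \tag{4}$$

We also use the Schur test. Suppose that $M$ is entrywise nonnegative and $\pi$ is a positive vector with $M\pi^{1/p}\le a\pi^{1/p}$ and $M^\intercal\pi^{1/p'}\le a\pi^{1/p'}$. Then $\|M\|_p\le a$. Powers of vectors and inequalities between vectors are entrywise.

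### B. Quantum Queries

An oracle adds its answer bitwise to a target register. Algorithms may err with probability at most $1/3$.

Suppose that two oracles agree outside a set of addresses. In a run with the first oracle, let $\omega_i$ be the squared amplitude on that set just before query $i$. The hybrid argument [19] states that the final states of the two runs are at distance at most $2\sum_i\sqrt{\omega_i}$.

For a real polynomial $F$ of degree at most $m$, the Markov brothers' inequality states that $\max_{[0,H]}|F'|\le(2m^2/H)\max_{[0,H]}|F|$.

### C. Random Matchings

The following lemma specializes Shearer's construction [17] to matchings. A proof is included in Appendix A.

**Lemma 1.** *Let $w$ assign nonnegative weights to the two-element subsets of a finite set $X$, with $\sum_{y\ne x}w(x,y)\le1/4$ for every $x$. There is a random partial matching $M$ such that $\Pr[F\subseteq M]=\prod_{e\in F}w(e)$ for every partial matching $F$.*

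## III. Problem Formulation

We use the sparse input model of [1], with the lookup circuits replaced by oracles. A query specifies a row or column and a slot number. It returns the position and value of the corresponding nonzero entry, or a fixed padding symbol. Entries are listed in increasing order of position.

**Definition 1** ($\mathrm{SLV}_p$). Fix positive integers $s,d$. An instance consists of:

- oracles for an $s$-sparse $A\in\mathbb R^{n\times n}$, where $n=2^\ell$, with dyadic entries of at most $\ell^d$ bits;
- coordinate vectors $b,c$;
- rationals $\gamma>0$ and $0<a_0<a_1$ of at most $\ell^d$ bits.

It is promised that
$$\|A\|_2\le1,\qquad\mu_p(A)\le-\gamma,\qquad\max\{\gamma^{-1},(a_1-a_0)^{-1}\}\le\ell^d,$$
and that either $J(A)\le a_0$ or $J(A)\ge a_1$. The task is to decide which.

**Definition 2** ($\mathrm{SLV}^{\rm env}_p$). This is the same problem with dissipativity replaced by the weaker promise
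$$\|e^{At}\|_p\le he^{-t/h}\quad(t\ge0),\qquad h:=\ell^d.$$

The problem $\mathrm{SLV}_2$ is the oracle version of SLV in [1]. Taking zero actuation, zero gains, and unit control weight embeds $\mathrm{SLV}^{\rm env}_p$ into the LQR value problem of [1], with the closed-loop decay promise measured in the $p$-norm. All our lower bounds therefore apply to that problem as well.

## IV. Hardness Result

**Theorem 1** (Dissipative systems). *For every $q\in[2,\infty)$ there are $d$ and $\ell_0$ with the following property. If $\ell\ge\ell_0$ and $\max\{p,p'\}\le q$, every quantum algorithm for $\mathrm{SLV}_p$ with parameters $s=3$ and $d$ makes at least*
$$n^{\tau/11}/24$$
*queries. The bound holds even under the promise that $J(A)=0$ or $J(A)\ge1$.*

**Theorem 2** (Decay envelopes). *There are $d$ and $\ell_0$ such that, for $p\in\{1,\infty\}$ and $\ell\ge\ell_0$, the same conclusion holds for $\mathrm{SLV}^{\rm env}_p$.*

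### A. Proof of Theorem 1

Set $k:=\lfloor\ell/11\rfloor$, which we take to be large in terms of $q$. If $\tau<1/k$, the claimed bound is less than one. In that case it suffices to note that a query is needed to distinguish $-I/16$ from $-I/16+cb^\intercal/32$, where $b\ne c$.

Assume from now on that $\tau\ge1/k$, and define
$$\lambda:=2^{-\tau},\qquad\epsilon:=1-\lambda\in[1/(2k),\,3/10].$$
Let $\delta$ be the power of two in $(k^{-4}/2,k^{-4}]$. Constants in $O(\cdot)$ are absolute. Only Steps 5 and 6 use the restriction on $p$.

#### 1) A Search Problem With a Hidden Dissipative Scaling

Let $\mathcal T$ be the following tree with root $o$. Its *stem* is a path of length $3k+2$ starting at $o$. The last stem vertex is the root of a *crown* of height $2k$. Each vertex at crown level $i<2k$ has $2^{\lfloor\tau(i+1)\rfloor-\lfloor\tau i\rfloor}\in\{1,2\}$ children. Writing $\mathcal Z$ for the set of crown leaves, we have
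$$|\mathcal Z|=2^{\lfloor2\tau k\rfloor}\le2^k,\qquad|\mathcal T|=O(k2^k).$$
Let $\mathcal F$ be a separate complete binary tree of height $7k$ with root $r$.

Define a matrix $Q$, indexed by $\mathcal F\cup\mathcal T$, through its nonzero entries:

- For $v\in\mathcal F$, set $Q_{vv}=-\epsilon$. For each child $u$ of $v$, set $Q_{uv}=\epsilon$.
- For each leaf $v$ of $\mathcal F$, set $Q_{ov}=\epsilon2^{-7k}$.
- For $v\in\mathcal T$, set $Q_{vv}=-1-\lambda(\deg_{\mathcal T}v-1)$. For each child $u$ of $v$, set $Q_{uv}=1$ and $Q_{vu}=\lambda$.

The block on $\mathcal T$ is a rescaling of the inverse exponential distance matrix of a tree [21].

Fix a secret leaf $z\in\mathcal Z$. For $v\in\mathcal T$, let $j_v$ be the distance from $v$ to the path joining $o$ and $z$, and set $\pi_v:=\lambda^{j_v}$. For $v$ at depth $i$ of $\mathcal F$, set $\pi_v:=2^{-i}$. Then
$$Q\mathbf1=-\epsilon e_r,\qquad Q^\intercal\pi=-\epsilon e_z,\qquad\textstyle\sum_v\pi_v=O(k^2). \tag{5}$$

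The first identity is immediate, as is the second on $\mathcal F\cup\{o\}$. Consider any other vertex $v$, with $m$ children. The off-diagonal terms of $(Q^\intercal\pi)_v$ sum to $(1+m\lambda)\pi_v$ off the path, and to $\lambda+1+(m-1)\lambda$ in its interior. Both cancel the diagonal term. At $z$, the total is $\lambda-1$.

For the last estimate in (5), $\mathcal F$ and the path contribute $O(k)$. Each crown vertex on the path has at most $2^{\tau j+1}$ descendants at distance $j$. Those that leave the path at that vertex therefore contribute at most $2$ for each $j\le2k$.

Put $K_p:=\operatorname{diag}(\pi)^{1/p}\,Q\,\operatorname{diag}(\pi)^{-1/p}$, and define
$$K:=\begin{bmatrix}K_p&0\\ \epsilon e_ze_z^\intercal&K_{p'}^\intercal\end{bmatrix},\qquad b:=\begin{bmatrix}e_r\\0\end{bmatrix},\qquad c:=\begin{bmatrix}0\\e_r\end{bmatrix}.$$
We call the lower-left block the *link*.

**Lemma 2.** *We have $\|K+3I\|_p\le3$, with or without the link. With the link, $c^\intercal(4\delta I-K)^{-1}b\ge2$.*

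*Proof.* Let $\psi=(\pi^{1/p},\pi^{1/p})$ and $\phi=(\pi^{1/p'},\pi^{1/p'})$. By (5), $K\psi=-\epsilon b$ and $K^\intercal\phi=-\epsilon c$. The matrix $K+3I$ is nonnegative, so the Schur test proves the first claim. Deleting the link preserves the hypotheses of that test.

The resolvent $\mathcal R=(4\delta I-K)^{-1}$ is nonnegative, by its Neumann series in $K+3I$. Moreover,
$$\epsilon\mathcal Rb=\psi-4\delta\mathcal R\psi,\qquad\epsilon\mathcal R^\intercal c=\phi-4\delta\mathcal R^\intercal\phi\le\phi.$$
Hence $\epsilon c^\intercal\mathcal Rb\ge1-4\delta\phi^\intercal\psi/\epsilon=1-O(1/k)$. The second claim follows from $\epsilon\le3/10$. ∎

The entries of $K$ reveal the path to $z$. The next three steps realize $K$ as the reduced dynamics of a larger system.

#### 2) Hidden Sets and Their Matchings

Let $X=\{0,1\}^{9k}$ and $N=|X|$. Let $S_o$ consist of the strings whose first $2k$ bits vanish. Obtain $\bar x$ from $x$ by exchanging its first two blocks of $2k$ bits and flipping its last bit. This map is an involution without fixed points. For uniform $x$, the events $x\in S_o$ and $\bar x\in S_o$ are independent.

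Assign a density $\rho_v\in(0,1/2)$ to each $v\in\mathcal T$, with $\rho_o=2^{-2k}$. Set
$$\eta_v:=\sqrt{(1-\rho_v)/\rho_v},\qquad\beta_v:=\eta_v-\eta_v^{-1}.$$
The *profile* $\beta=(\beta_v)$ determines the densities. Call it *admissible* if $\beta_o$ has its prescribed value and
$$1\le\beta_v\le2^{4k+3}\ \text{ for all }v,\qquad\beta_u\le2\beta_v\ \text{ for adjacent }u,v. \tag{6}$$
The admissible profiles form a convex set. They satisfy $\beta_v\le\eta_v\le2\beta_v$. Thus $\eta_u\le4\eta_v$ for adjacent vertices, and $N\rho_v\ge2^{k-9}$.

Given an admissible profile, we generate random sets $S_v\subseteq X$ from the root downward. Define the label $\chi_v(x)$ to be $\eta_v$ on $S_v$ and $-\eta_v^{-1}$ elsewhere. For each child $u$ of $v$ and each $x$, independently put $x$ in $S_u$ with probability
$$\rho_u\bigl(1+\eta_u\chi_v(x)/4\bigr). \tag{7}$$
The complementary probability is $(1-\rho_u)(1-\chi_v(x)/(4\eta_u))$. Both are nonnegative. Induction gives $\mathbb E|S_v|=N\rho_v$.

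Call the sets *regular* if $|S_v|\le2N\rho_v$ for every $v$. By the Chernoff bound,
$$\Pr[\text{not regular}]\le|\mathcal T|\exp(-2^{k-9}/3). \tag{8}$$

Define the weights
$$w_v(x,y):=\frac{1+\chi_v(x)\chi_v(y)}{8N}. \tag{9}$$
They equal $1/(8N\rho_v)$ inside $S_v$, equal $1/(8N(1-\rho_v))$ inside its complement, and vanish between the two. For regular sets, Lemma 1 applies. We then draw independent matchings $M_{v,1},\dots,M_{v,32\ell}$ with these weights for every $v$. If the sets are not regular, all matchings are empty.

#### 3) Construction of the Continuous-Time System

Set $D:=32\ell+6$. A *half-system with exponent $p$* has coordinate set
$$\mathcal F\cup(\mathcal T\times X\times\mathbb Z_D).$$
Let $\mathsf C$ be the permutation matrix sending $(v,x,i)$ to $(v,x,i+1)$. Let $\mathsf M$ exchange $(v,x,i)$ and $(v,y,i)$ whenever $\{x,y\}\in M_{v,i}$. Both fix all remaining coordinates. The mixing matrix of the half-system is $I-(\mathsf C+\mathsf M)/2$.

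Six indices in $\mathbb Z_D$ carry no matching. At each $v$, reserve two of them, $i_{vu}^+$ and $i_{vu}^-$, for each neighbor $u$. At $o$ and at the crown leaves, reserve another index $i_*$. Identify the leaves of $\mathcal F$ with $S_o$. The coupling matrix of the half-system has the following nonzero entries:

| Row | Column | Entry | Range |
|---|---|---|---|
| $v$ | $v$ | $-\epsilon$ | $v\in\mathcal F$ |
| $u$ | $v$ | $\epsilon2^{-1/p}$ | $u$ a child of $v$ in $\mathcal F$ |
| $(o,x,i_*)$ | $x$ | $\epsilon D^{1/p'}$ | $x\in S_o$ |
| $(v,x,i)$ | $(v,x,i)$ | $Q_{vv}$ | $v\in\mathcal T$; all $x,i$ |
| $(u,x,i^+_{uv})$ | $(v,x,i^+_{vu})$ | $4DQ_{uv}$ | $u,v$ adjacent in $\mathcal T$; all $x$ |
| $(u,\bar x,i^-_{uv})$ | $(v,x,i^-_{vu})$ | $-4DQ_{uv}$ | $u,v$ adjacent in $\mathcal T$; all $x$ |

This matrix depends on neither $z$ nor the profile.

Take independent half-systems with exponents $p$ and $p'$. Denote their mixing matrices by $L_1,L_2$ and their coupling matrices by $G_1,G_2$. Their total dimension is $O(k^22^{10k})$, which is at most $n$. Pad to dimension $n$ by setting
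$$L:=L_1\oplus L_2^\intercal\oplus0,\qquad G:=G_1\oplus G_2^\intercal\oplus(-I).$$
Let $b$ and $c$ select the coordinate $r$ in the first and second half, respectively. This is the *unlinked* system.

To *link* it at $z$, pair the elements of the two sets $S_z$ until one set is exhausted. For each pair $(x,y)$, insert the entry $\epsilon D$ into $G$. Its column is $(z,x,i_*)$ in the first half, and its row is $(z,y,i_*)$ in the second.

In both cases, round the entries of $G$ toward zero to multiples of $2^{-\ell}$, and define
$$A_0:=G-\Lambda L-3\delta I,\qquad A:=\alpha A_0. \tag{10}$$
The parameters $\Lambda$ and $\alpha$ are chosen below. A row or column indexed by $(v,x,i)$ contains a diagonal entry, an entry from the cycle, and at most one other entry. A row or column indexed by $\mathcal F$ also has at most three entries. Thus $A$ is 3-sparse. Fix a bound $g=O(\ell)$ on all $p$-norms of $G$ and $G+3I$.

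Finally, we define the profile $\beta^z$ that encodes the secret. In the half-system with exponent $p$, take
$$\rho_v=\begin{cases}2^{-2k-j_v/p},&p<2,\\2^{-2k+j_v/p},&p>2.\end{cases}$$
Use the same rule with $p'$ in the other half. Then $2^{-4k}\le\rho_v\le2^{-k}$, and adjacent densities differ by a factor of at most two. Since $\beta_v=\rho_v^{-1/2}(1+O(2^{-k}))$, both profiles are admissible. The densities were chosen so that
$$(\rho_u/\rho_v)^{1/p-1/2}=(\pi_u/\pi_v)^{1/p}. \tag{11}$$

#### 4) The Reduced Matrix

Partition the coordinates into cells. The *signal cells* of each half are the singletons in $\mathcal F$ and the sets $S_v\times\mathbb Z_D$. The *background cells* are the sets $(X\setminus S_v)\times\mathbb Z_D$ and the padding singletons.

For a cell $U$, define
$$\mathsf Pe_U:=|U|^{-1/p}\mathbf1_U,\qquad(\mathsf Rf)_U:=|U|^{-1/p'}\mathbf1_U^\intercal f.$$
In the $p$-norm, $\mathsf P$ is an isometry and $\mathsf R$ is a contraction. The symmetric projector $E:=\mathsf P\mathsf R$ averages over cells. Since $\mathsf C$ and $\mathsf M$ preserve cells, $EL=LE=0$ and $\mathsf RL=0$.

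The following lemma is proved in Appendix B.

**Lemma 3.** *Under the profiles $\beta^z$, the following statements hold with probability $1-o(1)$, uniformly in $z$ and $p$.*

*(i) For both the linked and unlinked systems,*
$$\bar G:=\mathsf RG\mathsf P=(K\oplus K_{\rm bg})+\Xi,$$
*where the link of $K$ is deleted in the unlinked case. The matrix $K_{\rm bg}$ is diagonal with entries in $[-3,-1]$. The two diagonal blocks of $\Xi$ have $p$-norm $O(2^{-k})$. Its background-to-signal block has $p$-norm $O(2^{-k/p})$, and its signal-to-background block has $p$-norm $O(2^{-k/p'})$.*

*(ii) We have $\int_0^\infty\|e^{-tL}-E\|_p\,dt\le\Gamma:=64D^4(\ell+1)$.*

Call such an outcome *typical*. For a typical outcome, $W:=\int_0^\infty(e^{-tL}-E)\,dt$ satisfies
$$WL=LW=I-E,\qquad\|W\|_p\le\Gamma. \tag{12}$$

#### 5) The Dissipativity Certificate

Fix a typical outcome, linked or unlinked, and put $G'=G+3I$. Lemmas 2 and 3 give
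$$\|EG'E\|_p\le3+O(2^{-k/q})\le3+\delta.$$

Take $f,f^*$ as in (3), and let $\theta=\langle f^*,Lf\rangle$. The matrix $I-L$ is doubly stochastic, so it is a contraction and $\theta\ge0$. Applying (4) to $f$ and $(I-L)f$ gives
$$1-\theta/2\le\|f-Lf/2\|_p\le1-q^{-1}\|Lf/2\|_p^q.$$
Hence $\|Lf\|_p\le2(q\theta/2)^{1/q}\le3\theta^{1/q}$. The same argument in the dual norm gives $\|L^\intercal f^*\|_{p'}\le3\theta^{1/q}$.

By (12), both $\|f-Ef\|_p$ and $\|f^*-Ef^*\|_{p'}$ are at most $3\Gamma\theta^{1/q}$. Therefore
$$\langle f^*,G'f\rangle\le3+\delta+6\Gamma g\,\theta^{1/q}.$$

Require $\Lambda\ge g(6\Gamma g/\delta)^q$. If $6\Gamma g\theta^{1/q}\le\delta$, then $\langle f^*,(G'-\Lambda L)f\rangle\le3+2\delta$. Otherwise $\Lambda\theta\ge g$, and this inner product is nonpositive. It follows from (3) and (10) that
$$\mu_p(A_0)\le-\delta. \tag{13}$$

#### 6) The Output Energy and the Numerical Parameters

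The unlinked system is block diagonal, with $b$ and $c$ in different blocks. Its output energy is therefore zero.

For the linked system, we use a bound $\|e^{A_0t}\|_p\le\kappa e^{-\delta t}$, where $\kappa\le\mathrm{poly}(\ell)$ does not depend on $\Lambda$. Here (13) gives $\kappa=1$; the general form is needed for Theorem 2.

Set $f=(\delta I-A_0)^{-1}b$. Then $\|f\|_p\le\kappa/\delta$ and
$$(4\delta I-G+\Lambda L)f=b. \tag{14}$$
Together with (12), this yields $\|f-Ef\|_p=O(\Gamma g\kappa/(\Lambda\delta))$.

Apply $\mathsf R$ to (14) and retain the signal rows. By Lemma 3, the signal part $f_{\rm sig}$ of $\mathsf Rf$ satisfies
$$\|(4\delta I-K)f_{\rm sig}-b\|_p=O\bigl((2^{-k/p}+\Gamma g^2/\Lambda)\kappa/\delta\bigr).$$
For a sufficiently large power of two $\Lambda\le\mathrm{poly}(\ell)$, the right side is at most $\delta$ and the requirement of Step 5 holds. Lemma 2 implies $\|(4\delta I-K)^{-1}\|_p\le1/(4\delta)$, so $c^\intercal f\ge2-1/4$. By Cauchy–Schwarz,
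$$1\le c^\intercal f=\int_0^\infty e^{-\delta t}c^\intercal e^{A_0t}b\,dt\le\sqrt{J(A_0)/(2\delta)}.$$

Let $\alpha$ be the largest power of two not exceeding $\min\{\delta,(g+2\Lambda+1)^{-1}\}$. Then $\|A\|_2\le1$, and the linked system has $J(A)=J(A_0)/\alpha\ge1$. By (13), $\gamma:=\alpha\delta$ is a valid margin.

All entries are dyadic. Their lengths and $\gamma^{-1}$ are at most $\ell^d$ for some $d$ depending only on $q$. Thus every typical outcome gives two promised instances, with thresholds $a_0=4/25$ and $a_1=9/25$ for example. None of $\Lambda,\alpha,\gamma,b,c$ depends on $z$ or on the outcome.

#### 7) Quantum Queries Do Not Reveal the Profile

Put $H:=2^{2k}$. Define a reference profile, the same in both halves, by
$$\beta^\circ_v:=\beta_o\left(1+\frac{2^i-1}{H}\right),\qquad i=\min\{\operatorname{depth}(v),\,3k+2\}.$$
It does not depend on $z$.

**Lemma 4.** *The profile $\beta^\circ$ is admissible. Suppose an algorithm makes at most $T$ queries to the unlinked system, where $1\le T\le2^{k/2}$. The probabilities of any given output under $\beta^z$ and under $\beta^\circ$ differ by at most $66T^2/H$.*

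*Proof.* We first approximate the output probability by a polynomial in the profiles.

Introduce an indicator $\xi_e$ for each possible edge of each matching. There are at most $n^2/2$ indicators. A lookup at $(v,x,i)$ depends only on the partner of $x$ in $M_{v,i}$, if there is one. The oracle therefore has the form
$$O_0+\sum_e\xi_eO_e,\qquad\|O_0\|_2=1,\quad\|O_e\|_2\le2.$$
The output probability is consequently a real polynomial of degree at most $2T$ in the indicators. The absolute values of its coefficients sum to at most $(1+n^2)^{2T}\le n^{6T}$. Replace $\xi_e^2$ by $\xi_e$, and delete monomials containing intersecting edges of the same matching. These operations preserve the values on matchings and both bounds.

Now substitute the weights (9) for the indicators. We obtain a polynomial $\Phi$ of degree at most $4T$ in the labels, whose coefficients do not depend on the profiles. By Lemma 1, $\Phi$ equals the conditional output probability whenever the sets in both halves are regular. The weights always lie in $[0,1]$, so $|\Phi|\le n^{6T}$ in every case. By (8), for all admissible profiles,
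$$|\Pr[\text{output}]-\mathbb E\Phi|\le(1+n^{6T})\,n\,e^{-2^{k-9}/3}\le1/H. \tag{15}$$

Next we show that $\mathbb E\Phi$ is a polynomial of degree at most $4T$ in the profiles. Let
$$m_j:=\rho_u\eta_u^j+(1-\rho_u)(-\eta_u^{-1})^j.$$
Both label values solve $\chi^2=1+\beta_u\chi$. Hence
$$m_0=1,\qquad m_1=0,\qquad m_{j+2}=m_j+\beta_um_{j+1}.$$
For $j\ge2$, the moment $m_j$ is thus a polynomial in $\beta_u$ of degree at most $j-2$. If $v$ is the parent of $u$, then (7) gives
$$\mathbb E[\chi_u(x)^j\mid\chi_v(x)]=m_j+\tfrac14\chi_v(x)m_{j+1}.$$
This expression has total degree at most $j$ in $(\beta_u,\chi_v(x))$. Integrate the labels out from the leaves upward, using conditional independence over $x$. The total degree in the profiles and the remaining labels never increases. The root labels are fixed, which proves the claim.

It remains to find a long admissible line. In each half, set
$$\beta(\sigma):=\beta^z+\sigma(\beta^\circ-\beta^z),\qquad0\le\sigma\le H.$$
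On the stem, $\beta^z_v=\beta_o$, so $\beta_v(H)=2^i\beta_o$ at depth $i$. On the crown,
$$\beta_v(H)=U-(H-1)\beta^z_v,\qquad U:=\beta_o(2^{3k+2}+H-1).$$
Since $\beta^z_v\le2^{2k}$ and $2^{k-1}\le\beta_o\le2^k$, every crown value lies in $[U/2,U]$, and $U\le2^{4k+3}$. Thus $\beta(H)$ satisfies (6). By convexity, so does every $\beta(\sigma)$, including $\beta(1)=\beta^\circ$.

Along this line, $\mathbb E\Phi$ is a polynomial $F(\sigma)$ of degree at most $4T$. By (15), $|F|\le2$ on $[0,H]$. The Markov brothers' inequality gives $|F(1)-F(0)|\le64T^2/H$. Applying (15) at both points completes the proof. ∎

#### 8) Reduction From Search

Suppose an algorithm solves the problem with $T$ queries. We show that $T\ge|\mathcal Z|^{1/2}/12$, so we may assume $T\le2^{k/2}$.

Fix $z$ and a typical outcome. The linked and unlinked oracles differ only at rows and columns indexed by coordinates $(z,x,i)$. Their acceptance probabilities differ by at least $1/3$, so their final states are at distance at least $1/3$. By the hybrid argument and Cauchy–Schwarz, the average query weight on these addresses in the unlinked run is at least $1/(36T^2)$.

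Define a new algorithm that stops just before a uniformly random query and measures the address. It outputs the crown leaf to which that address belongs, if any. On the unlinked system with profiles $\beta^z$, it outputs $z$ with probability at least $1/(72T^2)$.

Under $\beta^\circ$, its output distribution does not depend on $z$. Some leaf $z$ therefore has probability at most $1/|\mathcal Z|$. Lemma 4 and $H\ge|\mathcal Z|^2$ give
$$\frac1{72T^2}\le\frac1{|\mathcal Z|}+\frac{66T^2}{|\mathcal Z|^2}.$$
This fails when $T^2\le|\mathcal Z|/144$. Finally, $|\mathcal Z|^{1/2}\ge2^{\tau k-1/2}\ge n^{\tau/11}/2$, which proves Theorem 1. ∎

### B. Proof of Theorem 2

Transposing $A$ and exchanging $b$ and $c$ interchanges $p=1$ and $p=\infty$. We therefore take $p=1$. We use the same construction and replace Step 5 by a bound on transient growth.

Let $\Omega$ act as the identity on signal cells and as $\delta^2I$ on background cells. For a typical outcome, Lemmas 2 and 3 give
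$$\mu_1(\Omega\bar G\Omega^{-1})\le O(\delta^2+2^{-k}\delta^{-2})\le\delta.$$
For a vector $f$, define
$$y_1=\|\Omega\mathsf Rf\|_1,\qquad y_2=\int_0^\infty\|(e^{-tL}-E)f\|_1\,dt,\qquad y_3=\|f-Ef\|_1.$$
Using (12) and $\|L\|_1\le2$, we have
$$y_3/2\le y_2\le\Gamma\|f\|_1,\qquad\|f\|_1\le\delta^{-2}y_1+y_3.$$

Along $\dot f=-Lf$, the derivative of the seminorm $y_2$ is $-y_3$. Along $\dot f=(G-\Lambda L)f$, the upper right derivatives therefore satisfy
$$\dot y_1\le\delta y_1+gy_3,\qquad\dot y_2\le-\Lambda y_3+\Gamma g(\delta^{-2}y_1+y_3).$$

Set $\vartheta=\delta^3/(\Gamma g)$ and require $\Lambda\ge(g+1)/\vartheta$. Then $Y=y_1+\vartheta y_2$ satisfies
$$\dot Y\le2\delta Y,\qquad(\vartheta/2)\|f\|_1\le Y\le2\|f\|_1.$$
Consequently, $\|e^{A_0t}\|_1\le\kappa e^{-\delta t}$ with $\kappa=4/\vartheta$. This constant is polynomial in $\ell$ and independent of $\Lambda$.

The energy estimate of Step 6 now applies. The bound $\|e^{At}\|_1\le\kappa e^{-\alpha\delta t}$ gives the promise of Definition 2 for a sufficiently large absolute $d$. Steps 7 and 8 are unchanged. ∎

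## V. Query Upper Bounds

The following consequences of standard algorithms complete the comparison.

**Proposition 1.** *Fix $s,d$. For every $p$, both $\mathrm{SLV}_p$ and $\mathrm{SLV}^{\rm env}_p$ can be solved with $n^{2\tau}\mathrm{poly}(\ell)$ quantum queries. For $p\in\{1,\infty\}$, the problem $\mathrm{SLV}_p$ can be solved with $\mathrm{poly}(\ell)$ classical randomized queries.*

*Proof.* Under either promise, $|y(t)|\le he^{-t/h}$. The transform $\hat y(\omega)=c^\intercal(i\omega I-A)^{-1}b$ is therefore bounded by $h^2$ and is $h^3$-Lipschitz. Since $\|A\|_2\le1$, it is at most $2/|\omega|$ in absolute value for $|\omega|\ge2$. By Plancherel's identity, it suffices to estimate $\hat y$ to inverse-polynomial accuracy at polynomially many frequencies of polynomial size.

By (2), each resolvent has Euclidean norm at most $n^\tau h^2$. Singular value transformation [22] block-encodes it with normalization and query cost $n^\tau\mathrm{poly}(\ell)$. Amplitude estimation [23] obtains the required entry with $n^\tau\mathrm{poly}(\ell)$ uses of this encoding.

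For $p=1$, dissipativity gives $A_{jj}+\sum_{i\ne j}|A_{ij}|\le-\gamma$. Since $A_{jj}\ge-1$, every column of $I+A$ has absolute sum at most one. Start a walk at the coordinate selected by $b$. Move from $j$ to $i$ with probability $|(I+A)_{ij}|$, and kill the walk with the remaining probability.

After a Poisson number of steps with mean $t$, return the product of the traversed signs if the walk is alive at the coordinate selected by $c$. Otherwise return zero. This estimator is bounded by one and has mean $y(t)$. Since $|y(t)|\le e^{-\gamma t}$ and $|\dot y(t)|\le2$, quadrature estimates $J(A)$ with polynomially many queries. Transposition handles $p=\infty$. ∎

## VI. Classification Results

Call a problem *query-efficient* if it has a $\mathrm{poly}(\ell)$-query quantum algorithm for every fixed $s,d$. Theorems 1 and 2 and Proposition 1 give the following.

**Corollary 1.**

1. *For fixed $p\in[1,\infty]$, the problem $\mathrm{SLV}_p$ is query-efficient if and only if $p\in\{1,2,\infty\}$.*
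2. *For fixed $p\in[1,\infty]$, the problem $\mathrm{SLV}^{\rm env}_p$ is query-efficient if and only if $p=2$.*
3. *If $p=p(\ell)$ stays in a compact subset of $(1,\infty)$, either problem is query-efficient if and only if $|p-2|=O(\ell^{-1}\log\ell)$.*

## VII. Discussion

### A. Interpretation of the Hard Instances

The term $-\Lambda L$ rapidly averages the state over each hidden cell. A constant vector on $m$ coordinates has $p$-norm equal to $m^{1/p-1/2}$ times its Euclidean norm. The cell sizes thus supply the scaling (11), which disappears at $p=2$.

Uniform convexity turns fast averaging into an instantaneous dissipation inequality. It fails at $p=1$ and $p=\infty$, where the construction retains only a polynomial transient bound. This accounts for all three exceptional norms.

### B. Sparsity and Linear Systems

Sparsity three is the smallest possible in Theorem 1. A dissipative matrix has nonzero diagonal entries. If it is 2-sparse, the vectors $b,Ab,\dots,A^jb$ are supported on a single chain of at most $j+1$ coordinates. Taylor truncation then gives a deterministic algorithm with polynomially many queries.

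Step 6 also gives a lower bound for linear systems. The matrix $\delta I-A_0$ is 3-sparse and has $p$-norm condition number at most $\mathrm{poly}(\ell)$. A specified entry of its inverse is either zero or at least one. For every fixed $p\ne2$, including $1$ and $\infty$, deciding which requires $\Omega(n^{\tau/11})$ quantum queries.

### C. Scope of the Oracle Model

The bounds apply to algorithms that use the lookups only by evaluating them, including the algorithm of [1]. We do not claim that the random instances have short circuit descriptions. The circuit versions of our problems lie in $\mathsf{PSPACE}$, by Taylor expansion and summation over paths. Excluding them from $\mathsf{BQP}$ unconditionally would therefore separate these two classes.

## VIII. Conclusion

We have classified the $p$-norm certificates that permit efficient quantum evaluation of sparse output energies in the oracle model. Among fixed norms, dissipativity suffices only for $p=1,2,\infty$, and a polynomial decay envelope suffices only for $p=2$. In the remaining cases, the worst-case query exponent lies between $\tau/11$ and $2\tau$. Its exact value remains open. So does the corresponding question for positive systems, since our construction uses negative couplings to cancel the background modes.

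## Appendix A. Proof of Lemma 1

Write $w^F=\prod_{e\in F}w(e)$. For $U\subseteq X$, define the signed matching polynomial [24]
$$Z(U):=\sum_{F\text{ a matching in }U}(-1)^{|F|}w^F.$$
For $x\in U$,
$$Z(U)=Z(U\setminus\{x\})-\sum_{y\in U\setminus\{x\}}w(x,y)Z(U\setminus\{x,y\}).$$
Starting from $Z(\varnothing)=1$, induction and the bound $1/4$ give $Z(U)\ge Z(U\setminus\{x\})/2>0$.

Assign to a matching $M$, with vertex set $V(M)$, the nonnegative mass
$$w^MZ(X\setminus V(M))=\sum_{F'\supseteq M}(-1)^{|F'|-|M|}w^{F'},$$
where $F'$ ranges over matchings. By inclusion–exclusion, the masses of the matchings containing $F$ sum to $w^F$. Taking $F=\varnothing$ shows that the total mass is one. ∎

## Appendix B. Proof of Lemma 3

### A. Entries of the Reduced Matrix

For adjacent $u,v$, put
$$\nu_{uv}:=|S_u\cap S_v|-|S_u\cap\bar S_v|,\qquad\bar S_v:=\{\bar x:x\in S_v\}.$$
By (7), the first count has mean $N\rho_u\rho_v(1+\eta_u\eta_v/4)$. For uniform $x$, the label processes at $x$ and $\bar x$ are independent. The second count therefore has mean $N\rho_u\rho_v$.

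Each of these counts, and $|S_v|$ itself, is a sum of independent variables in $[0,2]$ indexed by the pairs $\{x,\bar x\}$. Its variance is $O(N\rho_v)$. By Chebyshev's inequality, it deviates from its mean by more than $2^{-k}N\rho_v$ with probability
$$O\bigl(2^{2k}/(N\rho_v)\bigr)=O(2^{-3k}).$$
There are $O(k2^k)$ counts. With probability $1-o(1)$, we thus have throughout both halves
$$|S_v|=N\rho_v(1+O(2^{-k})),\qquad\nu_{uv}=\tfrac N4\sqrt{\rho_u\rho_v}\,(1+O(2^{-k})). \tag{16}$$
In particular, the sets are regular and all cells are nonempty.

Rounding changes $\bar G$ by $O(2^{-\ell})$ in norm, so we may compute with the unrounded entries. In the first half, let $U$ and $V$ be cells over adjacent vertices $u$ and $v$. Replacing either hidden set by its complement reverses the sign of $\nu_{uv}$. Hence
$$\bar G_{UV}=\pm\frac{4DQ_{uv}\nu_{uv}}{|U|^{1/p'}|V|^{1/p}},$$
with a plus sign when the two cells are of the same kind.

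For two signal cells, (16) and (11) give
$$\bar G_{UV}=Q_{uv}(\rho_u/\rho_v)^{1/p-1/2}(1+O(2^{-k}))=(K_p)_{uv}+O(2^{-k}).$$
If only $U$ is a signal cell, the entry is $O(\rho_u^{1/p})$. If only $V$ is, it is $O(\rho_v^{1/p'})$. If neither is, it is $O(\rho_v)$. Each row and column contains at most six such errors, and $\rho_v\le2^{-k}$.

The diagonal entries and the block on $\mathcal F$ are exact. Each leaf of $\mathcal F$ couples to the signal cell over $o$ with entry $\epsilon2^{-7k/p'}$, which also agrees with $K_p$.

For the second half, the reduced matrix of $G_2^\intercal$ in exponent $p$ is the transpose of the reduced matrix of $G_2$ in exponent $p'$. The same estimates follow. Finally, the two sets $S_z$ have equal expected size, so (16) shows that the reduced link is $\epsilon(1+O(2^{-k}))$. This proves (i).

### B. Mixing Within the Cells

Condition on sets satisfying (16), and fix a vertex $v$. We use the second-moment argument for randomized gossip [25].

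On $\mathbb R^X$, let $E_v$ average over $S_v$ and over its complement. Let $P_i$ be the permutation matrix of $M_{v,i}$. Each of the two classes has at least half its expected size, so (9) gives
$$\mathbb E(I-P_i)\succeq(I-E_v)/16.$$
The matrices $(I+P_i)/2$ are independent orthogonal projectors that fix the range of $E_v$. On its orthogonal complement, each multiplies the expected squared norm by at most $31/32$. Their product $Y_v$ therefore satisfies, in the Frobenius norm,
$$\mathbb E\|Y_v-E_v\|_{\rm F}^2\le N(31/32)^{32\ell}\le Ne^{-\ell}.$$
A union bound shows that $\|Y_v-E_v\|_2\le1/2$ for every $v$ in both halves, except with probability at most $4ne^{-\ell}=o(1)$.

Assume this event. Take $f\in\mathbb R^{X\times\mathbb Z_D}$ over $v$, with slices $f_i\in\mathbb R^X$, and set
$$\zeta^2:=\|f-\mathsf Cf\|_2^2+\|f-\mathsf Mf\|_2^2=4f^\intercal Lf.$$
Summing differences along the cycle gives $\|f_i-f_1\|_2\le\sqrt D\,\zeta$. Therefore $\|f_1-P_if_1\|_2\le3\sqrt D\,\zeta$. Telescoping the product gives $\|f_1-Y_vf_1\|_2\le\frac32D^{3/2}\zeta$.

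The identity
$$f_1-E_vf_1=(f_1-Y_vf_1)+(Y_v-E_v)(f_1-E_vf_1)$$
now yields $\|f_1-E_vf_1\|_2\le3D^{3/2}\zeta$. Every slice is thus within $4D^{3/2}\zeta$ of $E_vf_1$, and $\|f-Ef\|_2\le4D^2\zeta$.

On singleton cells, both $L$ and $I-E$ vanish. Summing over all blocks, we obtain
$$f^\intercal Lf\ge\frac{\|f-Ef\|_2^2}{64D^4}\qquad(f\in\mathbb R^n).$$
Since $EL=LE=0$, it follows that $\|e^{-tL}-E\|_2\le e^{-t/(64D^4)}$. Both $e^{-tL}$ and $E$ are doubly stochastic. By (2),
$$\|e^{-tL}-E\|_p\le\min\{2,\ \sqrt n\,e^{-t/(64D^4)}\}.$$
The integral of the right side is at most $64D^4(\ln n+1)\le\Gamma$. This proves (ii). ∎
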